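\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{cite,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Near-Optimal Min-Max Control of Markov Jump Linear Systems\\
with Cluster Observations and Norm-Bounded Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies min-max quadratic control of Markov jump linear systems observed through clusters of modes. Each cluster carries one full norm-bounded uncertainty block and interval-uncertain transition probabilities, and both may change at every step. Persiani, Padmanabhan, Ornik and Terra solved a penalized version of this problem by a Riccati recursion and gave a sufficient condition for stability. We solve the unpenalized problem to within any factor $1+\eps$ of the optimum over all causal controllers. The number of matrix operations, in exact arithmetic, is independent of the dimensions and entries of the system matrices. It depends only on the number of clusters, the horizon and $\eps$, although our bound grows very rapidly in these. An infinite-horizon procedure returns a stabilizing, near-optimal regulator if and only if some controller achieves robust mean-square stability. An example shows that it can succeed when every cluster-dependent linear gain fails.
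\end{abstract}

\section{Introduction}

Markov jump linear systems model plants whose dynamics switch at random, for instance because of faults \cite{costa}. When the controller sees only a cluster of modes, or the output of a detector, stabilizing gains can be sought through linear matrix inequalities \cite{doval,todorov}.

Persiani, Padmanabhan, Ornik and Terra \cite{source} describe the unknown mode within a cluster by a norm-bounded perturbation of the dynamics, and the lack of lumpability by intervals for the cluster transition probabilities. Following \cite{cerri}, they replace the dynamics in the resulting min-max problem by a penalty, fix a multiplier, and raise every probability to its upper bound. This leads to a Riccati recursion \cite[Theorem IV.1]{source}, whose gain is stabilizing if two further inequalities hold \cite[Theorem V.3]{source}. The distance from the true optimum is not estimated. In fact, that recursion stays bounded even for systems that cannot be stabilized \cite[Proposition V.1]{source}.

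Other methods do not close this gap efficiently. For a single cluster, quadratic stabilizability is an $\mathcal H_\infty$ problem \cite{kpz}, but under time-varying uncertainty nonlinear feedback can outperform linear feedback \cite{bm}. Sets of Riccati matrices are used in \cite{lun} for polytopic transition probabilities with known dynamics. For switching among finitely many modes, memoryless nonlinear feedback suffices for stabilization \cite{lima}, and min-max combinations of graph-indexed functions give certified cost bounds \cite{ninite}. Replacing a norm-bounded block by a net of modes, however, takes exponentially many modes in the size of the block. Problems with a fixed number of quadratic constraints are solvable in polynomial time \cite{gp,bienstock}, but these results do not cover the alternation of minima and maxima that feedback creates.

\textbf{Example:} Let $x\in\R^3$, $u\in\R$, $\mathbf 1=(1,1,1)^T$ and $\Pi=I-\frac13\mathbf 1\mathbf 1^T$. There are four clusters, with dynamics
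\begin{equation}\label{eq:example}
x_{k+1}=\begin{cases}x_k+\mathbf 1u_k&\text{in cluster }0,\\
g\,\Pi\Delta_ke_ie_i^Tx_k&\text{in cluster }i=1,2,3,\end{cases}
\end{equation}
where $g>0$ and $\norm{\Delta_k}\le1$. Cluster $0$ is followed by one of the other three, with unknown probabilities, and these return to $0$. For $3/2\le g^2<2$ the system can be stabilized, but not by cluster-dependent linear gains.

We keep the uncertainty model and the cost used in the theorems of \cite{source}, and prove the following.
\begin{enumerate}
\item For a fixed number of clusters, horizon and accuracy, a regulator within a factor $1+\eps$ of the optimum is computed with a number of matrix operations that does not depend on the system (Theorem~\ref{thm:main}). The work is thus cubic in the dimension, as for a Riccati recursion. We know of no earlier scheme polynomial in the dimension for this problem, even with one cluster.
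\item A stationary version is stabilizing and near-optimal whenever any causal controller is stabilizing (Theorem~\ref{thm:stability}). The sufficient condition of \cite{source} is thereby replaced by a necessary and sufficient one. Here a bound on the optimal cost takes the place of the horizon in the operation count.
\item A closed-form recursion gives stabilizing linear gains whenever the best achievable decay rate is below an explicit threshold, which is $1/2$ for known transition probabilities (Theorem~\ref{thm:margin}).
\end{enumerate}
The constants in the first two results are far too large for direct implementation. Their content is that near-optimal control of this model does not suffer from a curse of dimensionality.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:lemmas} shows how to eliminate one maximization or minimization at a cost independent of the dimension, and Section~\ref{sec:regulation} builds the regulator. Section~\ref{sec:stability} treats the infinite horizon, and Section~\ref{sec:example} returns to the example. Proofs are in the appendices.

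\textbf{Notation and Properties:} We use $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{x}_P^2=x^TPx$, and $e_i$ for the coordinate vectors. Nets are finite subsets of the sets they approximate. The class $\cC$ consists of tuples $W=(W_l)$, indexed by clusters, of convex functions $W_l:\R^n\to[0,\infty)$ with $W_l(tx)=t^2W_l(x)$ for all $t\in\R$. Inequalities in $\cC$ are pointwise. A tuple of positive semidefinite matrices is identified with its quadratic forms. We use three standard facts.

(F1) $\{\Delta v:\norm{\Delta}\le1\}=\{w:\norm{w}\le\norm{v}\}$.

(F2) For $W\in\cC$, the average of $W_l(a+b)$ and $W_l(a-b)$ is at least $\max\{W_l(a),W_l(b)\}$. For $\beta>1$, we have $W_l(a+b)\le\beta W_l(a)+\frac{\beta}{\beta-1}W_l(b)$. Both follow from convexity and homogeneity.

(F3) A monotone sequence in $\cC$ with a finite pointwise limit has its limit in $\cC$. By Dini's theorem, it converges uniformly on bounded sets.

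\section{Problem Statement}\label{sec:problem}

\subsection{System Dynamics and Clustering}
Consider $x_{k+1}=A_{\theta_k}x_k+B_{\theta_k}u_k$ with $x_k\in\R^n$ and $u_k\in\R^m$. The controller observes $x_k$ and the index $\hat\theta_k$ of one of $h$ clusters, which contains the mode $\theta_k$. With the $A_i$ stacked into $F$ and the $B_i$ into $G$, the model of \cite[(9), (17)]{source} reads, for $l=\hat\theta_k$,
\begin{equation}\label{eq:dyn}
\begin{aligned}
z_{k+1}&=Fx_k+Gu_k,\\
x_{k+1}&=(\bar C_l+M_l\Delta_kE_l)z_{k+1},\qquad\norm{\Delta_k}\le1 .
\end{aligned}
\end{equation}
The next cluster is drawn from a distribution $q_k$ in the nonempty polytope
\begin{equation*}
\cQ_l=\Big\{q\in[0,1]^h:\textstyle\sum_dq_d=1,\ |q_d-\bar q_{ld}|\le\alpha_{ld}\Big\}.
\end{equation*}
We allow $F,G,\bar C_l,M_l,E_l$ to be arbitrary real matrices of compatible sizes.

A \emph{controller} chooses $u_k$ as a measurable, possibly randomized, function of the observations up to time $k$. An \emph{admissible uncertainty} then chooses $(\Delta_k,q_k)$ in the same way, knowing also $u_k$. This is the order of play in the Bellman equation \cite[(12)]{source}.

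Fix $\tilde q_l\in\cQ_l$ and $\chi\in[1,h]$ such that
\begin{equation}\label{eq:chi}
q_d\le\chi\tilde q_{ld}\quad\text{for all }l,\ d\text{ and }q\in\cQ_l .
\end{equation}
This is always possible: average $h$ points of $\cQ_l$, each maximizing one coordinate, and take $\chi=h$. If the probabilities are known, as under strong lumpability, we can take $\chi=1$.

\subsection{Control Objective}
Let $Q_l,R_l\succ0$ and $S_l\succeq0$, and put
\begin{equation*}
c_l(x,u)=\norm{x}^2_{Q_l}+\norm{u}^2_{R_l}+\norm{Fx+Gu}^2_{S_l}.
\end{equation*}
Given terminal weights $P_{l,0}\succeq0$, the \emph{worst-case cost} of a controller from $(x_0,\hat\theta_0)$ is the supremum, over admissible uncertainties, of
\begin{equation}\label{eq:cost}
\Ex\Big\{\norm{x_N}^2_{P_{\hat\theta_N,0}}+\sum_{k=0}^{N-1}c_{\hat\theta_k}(x_k,u_k)\Big\}.
\end{equation}
Throughout, $z$ abbreviates $Fx+Gu$. For $W\in\cC$ define
\begin{align*}
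\cE_l[W](z)&=\max_{q\in\cQ_l}\ \max_{\norm{w}\le\norm{E_lz}}\ \sum_dq_dW_d(\bar C_lz+M_lw),\\
(\cB W)_l(x)&=\min_u\ \{c_l(x,u)+\cE_l[W](z)\}.
\end{align*}
The operator $\cB$ is monotone, maps $\cC$ into $\cC$, and satisfies $\cB(tW)\le t\cB W$ for $t\ge1$. Let $V_0=(P_{l,0})$ and $V_{k+1}=\cB V_k$. By (F1) and backward induction, the minimizing inputs keep \eqref{eq:cost} at or below $V_{\hat\theta_0,N}(x_0)$. A measurable choice of maximizers forces at least this value against every controller. Hence $V_N$ is the optimal worst-case cost.

\begin{definition}
As in \cite{source}, a closed loop is mean-square stable (MSS) if $\Ex\norm{x_k}^2\to0$ for all initial conditions and admissible uncertainties. The system is \emph{stabilizable} if some controller makes it MSS. The \emph{optimal rate} $\gamma^\star$ is the infimum of the $\gamma>0$ for which some controller gives $\gamma^{-k}\Ex\norm{x_k}^2\to0$ in the same sense.
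\end{definition}

A \emph{matrix operation} is a sum, product, inverse, symmetric eigendecomposition or square root, or a comparison of scalars, in exact real arithmetic. All matrices will have order $O(\bar n)$, where $\bar n$ is the largest dimension in \eqref{eq:dyn}. Each operation therefore costs $O(\bar n^3)$ in the usual count of numerical linear algebra.

\section{Auxiliary Lemmas}\label{sec:lemmas}

Write $\bar y=(y^T,1)^T$. A \emph{quadratic} is a function $\bar y^TZ\bar y$ with $Z$ symmetric, and an affine map has the form $Z\bar y$. In both cases its norm is $\norm{Z}$. A \emph{max-min function of size $\sigma$} is an expression built by maxima and minima from at most $\sigma$ occurrences of quadratics, each of norm at most $\sigma$. If each of these quadratics changes by at most $\delta$ between two points, so does the function.

Max-min functions are closed under maxima, minima, negation, and sums, since addition distributes over maxima and minima. They are also closed under scalar multiplication and affine substitution. In each case the new size is bounded in terms of the old sizes and the norm of the scalar or the map.

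We say that a construction has \emph{complexity bounded in terms of} some parameters if a computable function of those parameters alone bounds its number of matrix operations, the sizes of its max-min functions, and the number and norms of the affine maps it lists.

The first lemma says that, as far as a few quadratics can tell, every response $w$ to a point $y$ is imitated by one of a fixed list of affine responses.

\begin{lemma}\label{lem:list}
Let $g_1,\dots,g_\sigma$ be quadratics in $(y,w)$ of norm at most $\sigma$, and let $\delta\in(0,1]$. With complexity bounded in terms of $(\sigma,\delta)$, one can compute a finite list $\mathcal A$ of affine maps with the following property. For all $\norm{y}\le1$ and $\norm{w}\le1$ there is $a\in\mathcal A$ such that
\begin{equation*}
|g_j(y,a(y))-g_j(y,w)|\le\delta,\qquad j=1,\dots,\sigma .
\end{equation*}
\end{lemma}

The proof combines three known ideas: the energy increment of the weak regularity lemma \cite{fk}, the averaging of orthogonal vectors behind the convexity of the joint essential numerical range \cite{lipoon}, and Blackwell's steering of an average \cite{blackwell}. The lemma yields an elimination rule.

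\begin{lemma}\label{lem:elim}
Let $\phi(y,w)$ be a max-min function of size $\sigma$, and let $\delta\in(0,1]$. Let $r(y)$ be a quadratic of norm at most $1$ with $0\le r(y)\le1$ for $\norm{y}\le1$. Put
\begin{equation*}
\phi^\star(y)=\max_{\norm{w}^2\le r(y)}\phi(y,w).
\end{equation*}
With complexity bounded in terms of $(\sigma,\delta)$, one can compute a max-min function $\hat\phi$ and a map $\omega$ such that, for $\norm{y}\le1$,
\begin{gather*}
|\hat\phi(y)-\phi^\star(y)|\le\delta,\qquad\norm{\omega(y)}^2\le r(y),\\
\phi(y,\omega(y))\ge\phi^\star(y)-2\delta .
\end{gather*}
The map $\omega$ is a \emph{selector}: it evaluates a list of affine maps at $y$, picks the first value that maximizes a given max-min function, and projects that value onto the feasible ball.
\end{lemma}

Minimization is covered by changing signs. Both lemmas are proved in Appendix~\ref{app:A}.

\section{Robust Recursive Regulation}\label{sec:regulation}

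Lemma~\ref{lem:elim} controls absolute errors on unit balls. To obtain relative errors without any assumption on the data, we choose coordinates through a Riccati recursion. Starting from the terminal weights, define
\begin{equation}\label{eq:omega}
\begin{aligned}
\Psi_{l,k}&=\textstyle\sum_d\tilde q_{ld}P_{d,k},\qquad
\lambda_{l,k}=\norm{M_l^T\Psi_{l,k}M_l},\\
\Omega_{l,k}&=S_l+\bar C_l^T\Psi_{l,k}\bar C_l+\lambda_{l,k}E_l^TE_l,
\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:riccati}
\begin{aligned}
\Gamma_{l,k}&=R_l+G^T\Omega_{l,k}G,\qquad
K_{l,k}=-\Gamma_{l,k}^{-1}G^T\Omega_{l,k}F,\\
P_{l,k+1}&=Q_l+F^T\Omega_{l,k}F-K_{l,k}^T\Gamma_{l,k}K_{l,k}.
\end{aligned}
\end{equation}
Note that $P_{l,k+1}\succeq Q_l\succ0$. Equations \eqref{eq:riccati} have the form used in \cite{source}. The weight \eqref{eq:omega} is different and contains no penalty parameter.

\begin{proposition}\label{prop:sandwich}
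For all $l$, $k$ and $x$,
\begin{equation*}
\norm{x}^2_{P_{l,k}}\le V_{l,k}(x)\le(2\chi)^k\norm{x}^2_{P_{l,k}} .
\end{equation*}
\end{proposition}

The lower bound comes from giving the worst perturbation a random sign. Related comparisons of worst-case and random perturbations appear in \cite{bn,gravell}. The main theorem corrects the Riccati gain so that the factor $(2\chi)^N$ becomes $1+\eps$.

\begin{theorem}\label{thm:main}
Let $N\ge1$, $\eps\in(0,1]$ and $\Lambda=(2h)^N$. For every system \eqref{eq:dyn} and cost \eqref{eq:cost}, one can compute max-min functions $\hat v_{l,k+1}$ and selectors $\omega_{l,k}$, for all $l$ and $0\le k<N$, with complexity bounded in terms of $(h,N,\eps)$, such that the following holds. Write $P=P_{l,k+1}$, set $\pi_{l,k}(0)=0$, and for $x\ne0$ set
\begin{equation}\label{eq:law}
\pi_{l,k}(x)=K_{l,k}x+\sqrt\Lambda\,\norm{x}_P\,\Gamma_{l,k}^{-1/2}\,
\omega_{l,k}\Big(\frac{P^{1/2}x}{\norm{x}_P}\Big).
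\end{equation}
\begin{enumerate}
\item If $\norm{x}_P\le1$, then
$|\hat v_{l,k+1}(P^{1/2}x)-V_{l,k+1}(x)|\le\frac{\eps}{4N}$.
\item For all $x$, the input $u=\pi_{l,k}(x)$ satisfies
\begin{equation*}
c_l(x,u)+\cE_l[V_k](z)\le\Big(1+\frac{\eps}{2N}\Big)V_{l,k+1}(x).
\end{equation*}
\item From every initial condition, the worst-case cost of $u_t=\pi_{\hat\theta_t,N-1-t}(x_t)$ is at most $(1+\eps)V_{\hat\theta_0,N}(x_0)$.
\end{enumerate}
In particular, for fixed $(h,N,\eps)$ the design costs $O(\bar n^3)$, and each evaluation of \eqref{eq:law} costs $O(\bar n^2)$.
\end{theorem}

\begin{remark}
The proof applies Lemma~\ref{lem:elim} $2N$ times in succession, and the resulting bound is a tower of exponentials of height $O(N)$. We do not claim that this growth is necessary. The next result shows, however, that some restriction on the number of clusters is needed.
\end{remark}

\begin{proposition}\label{prop:hard}
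There is $\eps_0>0$ such that, for rational data with $h$ part of the input, approximating $V_{l,2}(x)$ within a factor $1+\eps_0$ is NP-hard. This holds even when the transition probabilities are known.
\end{proposition}

The results of this section are proved in Appendix~\ref{app:B}.

\section{Convergence and Stability}\label{sec:stability}

We now pass to the infinite horizon. The proofs are in Appendix~\ref{app:C}.

\subsection{Convergence}
Unlike the penalized recursion of \cite{source}, the sequence $V_k$ detects stabilizability.

\begin{proposition}\label{prop:conv}
Let $V_0=0$. The sequence $V_k$ is non-decreasing, and it is pointwise bounded if and only if the system is stabilizable. In that case its limit $V_\infty$ belongs to $\cC$, satisfies $\cB V_\infty=V_\infty$, and is the optimal worst-case cost over the infinite horizon.
\end{proposition}

No uniform decay and no bound on the inputs are required of the stabilizing controller.

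\subsection{Stability}

\begin{theorem}\label{thm:stability}
Let $\kappa\ge1$ and $\eps\in(0,1]$. There is a procedure, of complexity bounded in terms of $(h,\kappa,\eps)$, that does one of the following.
\begin{enumerate}
\item It reports, correctly, that no controller has infinite-horizon worst-case cost at most $\kappa\norm{x_0}^2_{Q_{\hat\theta_0}}$ from every initial condition.
\item It returns a stationary law $u_k=\pi_{\hat\theta_k}(x_k)$ of the form \eqref{eq:law}, whose infinite-horizon worst-case cost is at most $(1+\eps)V_{\hat\theta_0,\infty}(x_0)$. For every admissible uncertainty, this law gives
\begin{equation}\label{eq:decay}
\Ex\norm{x_k}^2_{Q_{\hat\theta_k}}\le2\kappa\Big(1-\frac1{4\kappa}\Big)^k\norm{x_0}^2_{Q_{\hat\theta_0}} .
\end{equation}
\end{enumerate}
When run for $\kappa=1,2,4,\dots$, the procedure eventually returns a regulator if and only if the system is stabilizable.
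\end{theorem}

The hypotheses of \cite[Theorem V.3]{source} give a strict Lyapunov inequality for every admissible pair $(\Delta,q)$, so they imply stabilizability. Theorem~\ref{thm:stability} therefore covers every system covered there.

The level $\kappa$ that is needed depends on the system. If only stability is sought, this dependence can be exchanged for a margin in the rate.

\begin{theorem}\label{thm:margin}
Let $\chi$ satisfy \eqref{eq:chi}, and start the recursions below from zero.
\begin{enumerate}
\item Suppose that $2\chi\gamma^\star<1$. Then \eqref{eq:omega}--\eqref{eq:riccati}, with $\Psi_{l,k}$ multiplied by $2\chi$, converges to some $(P_l,K_l)$. The linear law $u_k=K_{\hat\theta_k}x_k$ makes the system MSS, with worst-case cost at most $\norm{x_0}^2_{P_{\hat\theta_0}}$.
\item Suppose that $\chi\beta^3\gamma^\star<1$ for some $\beta\in(1,2]$. Then there exist scalars $\mu_l\ge0$ such that \eqref{eq:riccati}, with
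\begin{equation}\label{eq:omega2}
\Omega_{l,k}=S_l+\chi\beta^2\bar C_l^T\Psi_{l,k}\bar C_l+\mu_lE_l^TE_l,
\end{equation}
converges to some $(P_l)$. Let $N$ be the least integer with $\beta^N\ge4(\beta-1)^{-2}$. The regulator of Theorem~\ref{thm:main}, for $\eps=1$ and terminal weights $\beta^NP_l$, makes the system MSS when repeated with period $N$.
\end{enumerate}
\end{theorem}

With known transition probabilities, part 2 applies to every stabilizable system, because \eqref{eq:decay} gives $\gamma^\star<1$. The number of affine pieces in the regulator is then bounded in terms of $h$ and $\beta$ alone. Part 2 asserts that the $h$ scalars exist and does not compute them.

\section{Example Revisited}\label{sec:example}

System \eqref{eq:example} has the form \eqref{eq:dyn} with $z=(x,u)$. In cluster $0$, apply $u=-\frac12(\max_ie_i^Tx+\min_ie_i^Tx)$. Every coordinate of $x+\mathbf 1u$ then has modulus at most $\norm{x}/\sqrt2$. Each two-step cycle multiplies $\norm{x}^2$ by at most $g^2/2$, so Theorem~\ref{thm:stability} returns a regulator when $g^2<2$.

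Now let $u=Kx$ in cluster $0$. The vectors $v_i=\Pi e_i$ sum to zero, so $Kv_i\ge0$ for some $i$. From $x=v_i$, the $i$th coordinate of the next state is at least $2/3$. Since $\norm{v_i}^2=2/3$, the uncertainty can select cluster $i$ and move the state to $g\sqrt{2/3}\,v_i$, and it can repeat this forever. Hence no cluster-dependent linear gain is stabilizing when $g^2\ge3/2$.

A second system shows that the constant $2$ in Theorem~\ref{thm:margin} cannot be lowered by any design certified by cluster-dependent quadratic Lyapunov functions. Take $n=h=2$, no input, all transition probabilities equal to $1/2$, and
\begin{equation*}
x_{k+1}=g\,e_{\hat\theta_k}[\,1\ \ \Delta_k\,]x_k,\qquad|\Delta_k|\le1 .
\end{equation*}
Here $\chi=1$. The $1$-norm of the state is multiplied by at most $g$ in each step, with equality for $x_0=e_1$ and $\Delta_k=1$. So $\gamma^\star=g^2$. A Lyapunov pair $P_1,P_2\succ0$, with $\Psi=(P_1+P_2)/2$, must satisfy
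\begin{equation*}
P_l\succ g^2\Psi_{ll}[\,1\ \ {\pm1}\,]^T[\,1\ \ {\pm1}\,].
\end{equation*}
Testing on $(1,\pm1)^T/\sqrt2$ gives $\operatorname{tr}P_l>4g^2\Psi_{ll}$. Averaging over $l$ gives $\operatorname{tr}\Psi>2g^2\operatorname{tr}\Psi$, which forces $2\gamma^\star<1$.

Finally, in the aircraft example of \cite{source} the only uncertain row is $(1-t,t)$ with $0\le t\le0.1$. The choice $\tilde q=(10/11,1/11)$ gives $\chi=1.1$.

\section{Conclusion}

For the norm-bounded cluster model of \cite{source}, the min-max problem can be solved to any fixed relative accuracy with work cubic in the dimension, provided the number of clusters and the horizon are fixed. The stationary version of the regulator stabilizes every system that can be stabilized. The main open question is how far the constants can be reduced. An elementary bound in the horizon would be a first step toward a practical method.

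\appendices
\section{}\label{app:A}

\subsection{Proof of Lemma \ref{lem:list}}
After dividing each $g_j$ by $2\sigma$, write
\begin{equation*}
g_j(y,w)=w^TY_jw+2w^Tb_j(y)+g_j(y,0).
\end{equation*}
Here $Y_j$ is symmetric with $\norm{Y_j}\le1$, and $b_j$ is affine with $\norm{b_j(y)}\le1$ for $\norm{y}\le1$. Put $\tau=\delta/(50\sigma)$ and $T=\lceil8\sigma/\tau^2\rceil$. It suffices to achieve the error $25\tau$. Let $Y(w)=(w^TY_jw)_j\in\R^\sigma$.

\textbf{(1) A subspace independent of $y$.} Let $\mathcal S$ be a $1/(2T)$-net of the unit sphere of $\R^\sigma$, and let $H_0=\{0\}$. Perform the following for $t=1,\dots,T^2$, stopping early if $H_{t-1}$ is the whole space. For each $s\in\mathcal S$, let $f_{t,s}$ maximize $s^TY(f)$ over unit vectors $f\perp H_{t-1}$. This is an eigenvector computation. Let $H_t$ be spanned by $H_{t-1}$ and all vectors $f_{t,s}$ and $Y_jf_{t,s}$. Denote the last subspace by $H$. Then $\dim H\le T^2(\sigma+1)|\mathcal S|$, and
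\begin{equation}\label{eq:orth}
f_{t,s}^Tf_{t',s'}=f_{t,s}^TY_jf_{t',s'}=0\qquad(t\ne t').
\end{equation}

\emph{Claim.} Let $\rho\perp H$ with $\norm{\rho}\le1$, and let $p_1,\dots,p_{2\sigma}$ be vectors of norm at most $1$. Then some $v\in H$ satisfies
\begin{equation}\label{eq:claim}
\norm{v}\le1,\quad\norm{Y(v)-Y(\rho)}\le\tau,\quad\max_i|v^Tp_i|\le\tau .
\end{equation}

If $\rho=0$, take $v=0$. Otherwise the construction did not stop early, and by scaling we may assume $\norm{\rho}=1$. The vector $\rho$ is feasible in each maximization. Hence $d_{t,s}=Y(f_{t,s})-Y(\rho)$ satisfies $s^Td_{t,s}\ge0$, and also $\norm{d_{t,s}}\le2\sqrt\sigma$.

Split the indices $t$ into $T$ blocks of length $T$. Within a block, start from $D=0$. At index $t$, choose $s_t\in\mathcal S$ within $1/(2T)$ of $-D/\norm{D}$, or arbitrarily if $D=0$, and add $d_{t,s_t}$ to $D$. Since $\norm{D}\le2\sqrt\sigma T$ throughout,
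\begin{equation*}
D^Td_{t,s_t}\le\frac{\norm{D}\,\norm{d_{t,s_t}}}{2T}\le2\sigma .
\end{equation*}
So $\norm{D}^2$ grows by at most $8\sigma$ per step. At the end of the block, $\norm{D}/T\le\sqrt{8\sigma/T}\le\tau$.

By \eqref{eq:orth}, the vector $v=T^{-1/2}\sum_tf_{t,s_t}$, summed over the block, is a unit vector with $Y(v)=Y(\rho)+D/T$. The $T$ blocks give orthonormal vectors $v$. By Bessel's inequality, one of them has $\sum_i(v^Tp_i)^2\le2\sigma/T\le\tau^2$. This proves the claim.

\textbf{(2) The list.} Let $\mathcal N$ be a $\tau$-net of the unit ball of $H$, and regard its points as constant maps. For an affine map $a$, let
\begin{equation*}
\mathcal D(a)=\{\pm\tfrac12Y_ja,\ \pm b_j:1\le j\le\sigma\}\cup\mathcal N .
\end{equation*}
Let $\mathcal A_0$ consist of the maps reachable from $0$ by at most $\tau^{-2}$ moves $a\mapsto a+\tau b$ with $b\in\mathcal D(a)$. Put $\mathcal A=\mathcal A_0+\mathcal N$. A move raises the norm of $a$ to at most $(1+\tau)\norm{a}+\tau$. Thus the complexity is bounded in terms of $(\sigma,\delta)$.

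\textbf{(3) Approximation.} Fix $y$ and $w$ in the unit balls. Start from $a=0$ and write $\rho=w-a(y)$. While some $b\in\mathcal D(a)$ has $\rho^Tb(y)>\tau$, make the corresponding move. As long as $\norm{\rho}\le1$, we have $\norm{a(y)}\le2$, and hence $\norm{b(y)}\le1$. Each move therefore lowers $\norm{\rho}^2$ by more than $\tau^2$. The process stops at some $a\in\mathcal A_0$ with $\norm{\rho}\le1$ and
\begin{equation*}
|\rho^TY_ja(y)|\le2\tau,\quad|\rho^Tb_j(y)|\le\tau,\quad\norm{\rho-\rho'}\le2\tau .
\end{equation*}
Here $\rho'$ is the projection of $\rho$ onto $H^\perp$. The last bound holds because every unit vector of $H$ is within $\tau$ of $\mathcal N$.

Apply the claim to $\rho'$ and the vectors $\frac12Y_ja(y)$ and $b_j(y)$. Choose $v'\in\mathcal N$ within $\tau$ of the resulting $v$. For any $\xi$,
\begin{align*}
&g_j(y,a(y)+\xi)-g_j(y,a(y))\\
&\qquad=2\xi^T(Y_ja(y)+b_j(y))+\xi^TY_j\xi .
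\end{align*}
The linear term has modulus at most $6\tau$ for $\xi=\rho$ and for $\xi=v$. It therefore has modulus at most $12\tau$ for $\xi=v'$. Along the chain $\rho,\rho',v,v'$, the quadratic term changes by at most $4\tau+\tau+2\tau$. Hence $|g_j(y,w)-g_j(y,a(y)+v')|\le25\tau$.

\subsection{Proof of Lemma \ref{lem:elim}}
Let $\mu=\sigma+4\sigma^2/\delta$, and consider the max-min function
\begin{equation*}
\phi_\mu(y,w)=\phi(y,w)-\mu\max\{0,\norm{w}^2-r(y)\}.
\end{equation*}
Fix $\norm{y}\le1$ and any $w$. Let $w'$ be the projection of $w$ onto the feasible ball, and let $t=\norm{w-w'}$. Each quadratic of $\phi$ changes by at most $\sigma(4t+t^2)$ between $w'$ and $w$. The subtracted term is at least $\mu t^2$. Since $4\sigma t-4\sigma^2t^2/\delta\le\delta$,
\begin{equation}\label{eq:pen}
\phi_\mu(y,w)\le\phi(y,w')+\delta\le\phi^\star(y)+\delta .
\end{equation}

Apply Lemma~\ref{lem:list} to the quadratics of $\phi_\mu$, and set $\hat\phi(y)=\max_{a\in\mathcal A}\phi_\mu(y,a(y))$. Then $\hat\phi\le\phi^\star+\delta$ by \eqref{eq:pen}. A maximizer for $\phi^\star(y)$ lies in the unit ball, and $\phi_\mu=\phi$ there. Lemma~\ref{lem:list} thus gives $\hat\phi\ge\phi^\star-\delta$. Let $\omega(y)$ be the projection of the first maximizing $a(y)$. By \eqref{eq:pen}, $\phi(y,\omega(y))\ge\hat\phi(y)-\delta\ge\phi^\star(y)-2\delta$.

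\section{}\label{app:B}

\subsection{Proof of Proposition \ref{prop:sandwich}}
Let $X=(X_d)$ with $X_d\succeq0$, and put $\Psi=\sum_d\tilde q_{ld}X_d$ and
\begin{equation*}
L(z)=\norm{\bar C_lz}_\Psi^2+\norm{M_l^T\Psi M_l}\,\norm{E_lz}^2 .
\end{equation*}
We claim that
\begin{equation}\label{eq:onestep}
L(z)\le\cE_l[X](z)\le2\chi L(z).
\end{equation}
For the lower bound, take $q=\tilde q_l$ and average over $w=\pm\norm{E_lz}f$, where $f$ is a top unit eigenvector of $M_l^T\Psi M_l$. For the upper bound, use \eqref{eq:chi} and (F2) with $\beta=2$.

Introduce the coordinates $\zeta=(y,\nu)$, where $y=P_{l,k+1}^{1/2}x$ and $\nu=\Gamma_{l,k}^{1/2}(u-K_{l,k}x)$. Completing the square in $u$ gives
\begin{equation}\label{eq:square}
\norm{\zeta}^2=c_l(x,u)+\norm{\bar C_lz}^2_{\Psi_{l,k}}+\lambda_{l,k}\norm{E_lz}^2 .
\end{equation}
Let $J_{l,k}(\zeta)=c_l(x,u)+\cE_l[V_k](z)$. The proposition is trivial for $k=0$. If it holds for $k$, then \eqref{eq:onestep} and \eqref{eq:square} give
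\begin{equation}\label{eq:J}
\norm{\zeta}^2\le J_{l,k}(\zeta)\le(2\chi)^{k+1}\norm{\zeta}^2 .
\end{equation}
Minimizing over $\nu$ proves it for $k+1$.

\subsection{Proof of Theorem \ref{thm:main}}
Write $V_{l,k}(x)=v_{l,k}(P_{l,k}^{1/2}x)$, with $v_{l,0}(y)=\norm{y}^2$. For a tolerance $\delta\in(0,1]$, define
\begin{equation*}
\eta_0=0,\qquad\eta_{k+1}=2\Lambda(4h^2\eta_k+\delta)+\delta .
\end{equation*}
These numbers increase with $k$ and are proportional to $\delta$. Choose $\delta$, depending only on $(h,N,\eps)$, so that $\eta_N\le\eps/(4N)$. Starting from $\hat v_{l,0}=v_{l,0}$, we construct $\hat v_{l,k}$ with error at most $\eta_k$ on the unit ball. Suppose this is done for some $k<N$, and fix $l$.

\textbf{(1) Eliminating the uncertainty.} Write $\lambda=\lambda_{l,k}$. By \eqref{eq:chi}, only clusters $d$ with $\tilde q_{ld}>0$ can follow $l$. For these, put
\begin{equation*}
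y_d(\zeta,w)=\tfrac12(\tilde q_{ld}P_{d,k})^{1/2}\big(\bar C_lz+\lambda^{-1/2}M_lw\big).
\end{equation*}
If $\lambda=0$, then $P_{d,k}^{1/2}M_l=0$, and we omit the term in $w$. By homogeneity, $J_{l,k}(\zeta)$ is the maximum of
\begin{equation}\label{eq:phi}
c_l(x,u)+4\max_q\sum_d\frac{q_d}{\tilde q_{ld}}\,v_{d,k}(y_d(\zeta,w))
\end{equation}
over $\norm{w}^2\le r(\zeta):=\lambda\norm{E_lz}^2$. Here $q$ ranges over the vertices of $\cQ_l$, of which there are at most $h2^{h-1}$.

By \eqref{eq:square}, $c_l$ and $r$ are nonnegative quadratic forms in $\zeta$ of norm at most $1$. Since $\tilde q_{ld}P_{d,k}\preceq\Psi_{l,k}$, the same identity and the definition of $\lambda$ give
\begin{equation*}
\norm{y_d(\zeta,w)}\le\tfrac12(\norm{\zeta}+\norm{w}).
\end{equation*}
Also $q_d/\tilde q_{ld}\le h$. Replacing $v_{d,k}$ by $\hat v_{d,k}$ in \eqref{eq:phi} therefore yields a max-min function whose size is bounded in terms of $h$ and the previous sizes. The replacement changes the value by at most $4h^2\eta_k$ when $\norm{\zeta},\norm{w}\le1$. Lemma~\ref{lem:elim} gives a max-min function $\hat J$ with
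\begin{equation*}
|\hat J(\zeta)-J_{l,k}(\zeta)|\le4h^2\eta_k+\delta\qquad(\norm{\zeta}\le1).
\end{equation*}

\textbf{(2) Eliminating the input.} Let $\norm{y}\le1$. By \eqref{eq:J} and $\chi\le h$, the minimizing $\nu$ satisfies $\norm{\nu}^2\le J_{l,k}(y,0)\le\Lambda$. Hence
\begin{equation*}
v_{l,k+1}(y)=\min_{\norm{\xi}\le1}2\Lambda\,J_{l,k}\Big(\frac{y}{\sqrt{2\Lambda}},\frac{\xi}{\sqrt2}\Big).
\end{equation*}
The argument of $J_{l,k}$ lies in the unit ball. Replacing $J_{l,k}$ by $\hat J$ thus changes the objective by at most $\eta_{k+1}-\delta$. Apply Lemma~\ref{lem:elim} to the negative of the new objective, with $r\equiv1$. We obtain $\hat v_{l,k+1}$ with error at most $\eta_{k+1}$, and a selector with
\begin{equation}\label{eq:sel}
J_{l,k}\big(y,\sqrt\Lambda\,\omega_{l,k}(y)\big)\le v_{l,k+1}(y)+2\eta_{k+1}.
\end{equation}
All sizes and operation counts are bounded in terms of the previous sizes and $(h,\Lambda,\delta)$. This completes the induction, and proves part 1 and the complexity bound.

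\textbf{(3) The cost.} On the unit sphere, $v_{l,k+1}\ge1$. Part 2 follows from \eqref{eq:sel} by homogeneity. By induction on the number of remaining steps, the worst-case cost of the regulator is at most $(1+\eps/(2N))^NV_N\le(1+\eps)V_N$.

\subsection{Proof of Proposition \ref{prop:hard}}
For some constant greater than $1$, it is NP-hard to approximate the maximum cut of a $3$-regular graph within that factor \cite{bk}. Take such a graph, with $p$ vertices and maximum cut $b$. Then $3p/4\le b\le3p/2$. Let $D$ be its signed vertex-edge incidence matrix, with rows $D_d$. We have $\norm{D}^2\le6$ and
\begin{equation*}
\max_{\norm{w}\le1}\sum_d|D_dw|=\max_{s\in\{\pm1\}^p}\norm{D^Ts}=2\sqrt b .
\end{equation*}

Use the state $x=(t,w)$, with $t$ scalar, and an input that has no effect. Put $a=\lceil\sqrt p\,\rceil$. Cluster $0$ maps $x$ to $(t,a\Delta t)$ and is followed by a uniformly distributed cluster $d\in\{1,\dots,p\}$. Cluster $d$ maps $x$ to $(D_dw+\Delta t,0)$ and is followed by cluster $0$. Take $S_l=0$, identity terminal weights, $Q_0=I$ and $Q_d=\operatorname{diag}(1,(7I-D^TD)/p)$. Then
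\begin{align*}
V_{0,2}(e_1)&=2+\frac1p\max_{\norm{w}\le a}\Big\{7\norm{w}^2-\norm{Dw}^2\\
&\hspace{8em}+\sum_d(|D_dw|+1)^2\Big\}\\
&=3+7a^2/p+4a\sqrt b/p .
\end{align*}
The last term exceeds $3$, and the sum is at most $41$. A relative error $\eps_0$ in $V_{0,2}(e_1)$ therefore gives a relative error $O(\eps_0)$ in $b$.

\section{}\label{app:C}

\subsection{Proof of Proposition \ref{prop:conv}}
Monotonicity follows from $V_1\ge0$ and the monotonicity of $\cB$.

\textbf{(1) Boundedness implies stabilizability.} By (F3) and $V_k\ge Q$ for $k\ge1$, there are $t_k\downarrow1$ with $V_\infty\le t_kV_k$. Then $V_{k+1}\le\cB V_\infty\le t_kV_{k+1}$, so $\cB V_\infty=V_\infty$. Under the minimizing input, $V_\infty$ decreases in conditional expectation by at least the stage cost. That cost is at least a fixed fraction of $V_\infty$. This gives exponential mean-square decay and a worst-case cost of at most $V_\infty$. No controller does better, because each $V_k$ is a lower bound.

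\textbf{(2) Stabilizability implies boundedness.} Define $(\cT W)_l(x)=\inf_u\cE_l[W](z)$, a monotone map of $\cC$ into itself. By (F3) and an exchange of infima, $\cT$ commutes with decreasing limits. Let $W_k=\cT^kI$, where $I$ denotes the tuple with all entries $\norm{x}^2$. For each $k$, a choice of maximizers forces $\Ex\norm{x_k}^2\ge W_{\hat\theta_0,k}(x_0)$ against every controller. Fix a controller that makes the system MSS.

Suppose $W_{l,k_j}(x)\ge2^j$ for some $(l,x)$ and $k_1<k_2<\cdots$. Let the uncertainty follow the maximizing strategy for horizon $k_j$ with probability $2^{-j}$. Then $\Ex\norm{x_{k_j}}^2\ge1$ for all $j$, a contradiction. So $W_k$ is pointwise bounded.

We now take an upper limit, as in the construction of extremal norms \cite{barabanov}. The tuples $\bar W_k=\sup_{i\ge k}W_i$ lie in $\cC$ and decrease to some $\bar W$. From $\bar W_{k+1}\le\cT\bar W_k$ we get $\bar W\le\cT\bar W$. The uncertainty that attains $\cE_l[\bar W]$ at every step keeps $\Ex\bar W_{\hat\theta_k}(x_k)\ge\bar W_{\hat\theta_0}(x_0)$. Stability forces $\bar W=0$. By (F3), $W_k\le\frac12I$ for some $k\ge1$.

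The tuple $t^{-1}\cB^k(tI)$ is the $k$th iterate from $I$ with stage cost $c_l/t$. By (F3) and induction on the number of iterations, it decreases to $W_k$ as $t\to\infty$. Using (F3) again, $\cB^k(tI)\le tI$ for some $t$. Hence $V_{jk}\le tI$ for all $j$, and the monotone sequence $V_k$ is bounded.

\subsection{Proof of Theorem \ref{thm:stability}}
Put $\bar\kappa=2\kappa$, $\delta=\eps/(6\bar\kappa)$ and $N=1+\lceil\bar\kappa\ln(\bar\kappa/\delta)\rceil$. Apply Theorem~\ref{thm:main} with zero terminal weights, horizon $N$ and accuracy $\delta$.

\textbf{(1) The test.} If $P_{l,N}\preceq\kappa Q_l$ fails for some $l$, make the report in part 1. It is correct by Proposition~\ref{prop:sandwich}. Otherwise $P_{l,N}^{1/2}(\kappa Q_l)^{-1/2}$ has norm at most $1$ for every $l$. Substitute this map into $\hat v_{l,N}$ and apply Lemma~\ref{lem:elim} with tolerance $1/4$. This estimates
\begin{equation*}
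t=\max_l\max_{\norm{w}\le1}V_{l,N}\big((\kappa Q_l)^{-1/2}w\big)
\end{equation*}
to within $1/2$. If the estimate exceeds $3/2$, then $t>1$, and we again make a correct report. Otherwise $t\le2$, that is, $V_N\le\bar\kappa Q$. In this case return $\pi_l=\pi_{l,N-1}$.

\textbf{(2) Successive iterates.} We adapt an estimate from relaxed dynamic programming \cite{gr}. Let $\rho_k=\bar\kappa(1-1/\bar\kappa)^k$. We claim that $V_{k+1}\le(1+\rho_k)V_k$ for $1\le k<N$. For $k=1$, this follows from $V_2\le\bar\kappa Q\le\bar\kappa V_1$. Suppose it holds for $k$, and let $u$ attain $V_{l,k+1}(x)$. Then
\begin{align*}
V_{l,k+2}(x)&\le c_l(x,u)+(1+\rho_k)\cE_l[V_k](z)\\
&=V_{l,k+1}(x)+\rho_k\big(V_{l,k+1}(x)-c_l(x,u)\big).
\end{align*}
Since $c_l(x,u)\ge V_{l,k+1}(x)/\bar\kappa$, the claim follows. In particular, $V_N\le(1+\delta)V_{N-1}$.

\textbf{(3) Decrease.} For $u=\pi_l(x)$, step (2) and part 2 of Theorem~\ref{thm:main} give
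\begin{align*}
c_l(x,u)+\cE_l[V_N](z)&\le(1+\delta)^2V_{l,N}(x)\\
&\le V_{l,N}(x)+3\delta\bar\kappa\,c_l(x,u).
\end{align*}
Thus $\cE_l[V_N](z)\le V_{l,N}(x)-(1-\eps/2)c_l(x,u)$. Summing expectations bounds the cost by $V_N/(1-\eps/2)\le(1+\eps)V_\infty$. The same inequality, together with $Q\le V_N\le2\kappa Q$, gives \eqref{eq:decay}.

Finally, if the system is stabilizable, Proposition~\ref{prop:conv} gives a controller with cost $V_\infty\le\kappa Q$ for all large $\kappa$. The report in part 1 is then impossible. The converse follows from \eqref{eq:decay}.

\subsection{Proof of Theorem \ref{thm:margin}}
Let $b>0$ satisfy $b\gamma^\star<1$. Multiplying $x_k$ and $u_k$ by $b^{k/2}$ shows that the system with $(\bar C_l,M_l)$ multiplied by $\sqrt b$ is stabilizable. Proposition~\ref{prop:conv} then gives $U\in\cC$ with
\begin{equation}\label{eq:U}
U=\cB(bU).
\end{equation}
Both recursions in the theorem are continuous and order-preserving. Started from zero, they therefore converge to a fixed point as soon as they are bounded.

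\textbf{(1)} Take $b=2\chi$. The lower bound in \eqref{eq:onestep} gives $P_{k+1}\le\cB(bP_k)$, so $P_k\le U$ for all $k$. At the limit, the upper bound in \eqref{eq:onestep} gives, for $u=K_lx$,
\begin{equation*}
c_l(x,u)+\cE_l[P](z)\le\norm{x}^2_{P_l}.
\end{equation*}
Stability and the cost bound follow.

\textbf{(2)} Take $b=\chi\beta^3$ in \eqref{eq:U}, and define
\begin{equation*}
\vartheta_l=\max_{q\in\cQ_l,\ \norm{w}\le1}\sum_dq_dU_d(M_lw),\qquad
\mu_l=\chi\beta^2(\beta-1)\vartheta_l .
\end{equation*}
By (F2), $\cE_l[U](z)$ is at least $\sum_d\tilde q_{ld}U_d(\bar C_lz)$, and also at least $\vartheta_l\norm{E_lz}^2$. Combining these with weights $1/\beta$ and $1-1/\beta$ gives
\begin{equation*}
b\,\cE_l[U](z)\ge\chi\beta^2\sum_d\tilde q_{ld}U_d(\bar C_lz)+\mu_l\norm{E_lz}^2 .
\end{equation*}
Hence the recursion with \eqref{eq:omega2} is bounded by $U$, and it converges to some $P\le U$.

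Let $W_0=P$ and $W_{k+1}=\cB(\beta W_k)$. Since $\beta\le b$, we have $W_k\le U$ for all $k$. Put $C=(\beta-1)^{-2}\ge1$. By (F2), \eqref{eq:chi} and $W_k\le U$,
\begin{equation*}
\beta\,\cE_l[W_k](z)\le\chi\beta^2\sum_d\tilde q_{ld}W_{d,k}(\bar C_lz)+C\mu_l\norm{E_lz}^2 .
\end{equation*}
Because $P$ is a fixed point for \eqref{eq:omega2}, induction gives $W_k\le CP$.

The inequality $\cB(tW)\le t\cB W$ for $t\ge1$ gives $\cB^k(\beta^NP)\le\beta^{N-k}W_k$ for $k\le N$. So, for the terminal weights $\beta^NP$,
\begin{equation*}
V_N\le CP\le\tfrac14\beta^NP .
\end{equation*}
The regulator has worst-case cost at most $2V_N$. Each period therefore multiplies the expectation of $\norm{x}^2_{P_{\hat\theta}}$ by at most $1/2$. The same cost bound controls the states within a period. Hence the closed loop is MSS.

\end{document}
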